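\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\begin{document}
\title{A Counting Proof of the Sinkhorn--Knopp Bound for Euclidean-regularised Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Counting Proof for Euclidean-regularised Optimal Transport}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of the iteration bound of Pasechnyuk, Persiianov, Dvurechensky and Gasnikov for the Sinkhorn--Knopp algorithm with Euclidean regularisation. As in their argument, the marginal error is measured in the $\ell_2$-norm. The proof counts inaccurate iterates directly and needs no optimal solution, no recurrence and no division into phases. The $\mathcal{O}(n^{3/2}/\varepsilon^2)$ bound that they deduce for unregularised Optimal Transport is shown to be false: the worst-case number of iterations is $\Theta(n^2/\varepsilon^2)$. After a reweighting of the regulariser, the same short proof gives $\mathcal{O}(n/\varepsilon^2)$.
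\end{abstract}

\section{Introduction}

The discrete Optimal Transport (OT) problem asks for the cheapest way to move one distribution onto another. For probability vectors $a\in\mathbb{R}^n_+$, $b\in\mathbb{R}^m_+$ and a cost matrix $C\in\mathbb{R}^{n\times m}_+$, it reads
\begin{equation}\label{eq:original}
  \min_{X\in\mathcal{U}}\langle C,X\rangle,\qquad
  \mathcal{U}\equiv\{X\in\mathbb{R}^{n\times m}_+ \mid X\mathbf{1}_m=a,\ X^\top\mathbf{1}_n=b\}.
\end{equation}
Let $X^*$ be a solution. A plan $X\in\mathcal{U}$ is \emph{$\varepsilon$-optimal} if $\langle C,X\rangle\le\langle C,X^*\rangle+\varepsilon$. Such a plan can be sought through the Euclidean-regularised problem
\begin{equation}\label{eq:primal}
  \min_{X\in\mathcal{U}}\Big\{f(X)\equiv\langle C,X\rangle+\frac{\gamma}{2}\|X\|_2^2\Big\},\qquad\gamma>0.
\end{equation}
All matrix norms are entrywise, and $N\equiv\max\{n,m\}$.

The main theorem of Pasechnyuk, Persiianov, Dvurechensky and Gasnikov \cite[Theorem~1]{ppdg} states that the Sinkhorn--Knopp algorithm solves \eqref{eq:primal} to accuracy $\delta$ within
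\begin{equation}\label{eq:claim}
  2+\frac{8N^{3/2}R}{\gamma\delta}\ \text{ iterations},\qquad
  R\equiv\|C\|_\infty+\frac{\gamma\,(1-\max_{i,j}\{a_i,b_j\})}{\min\{n,m\}}.
\end{equation}
Their proof measures accuracy by the $\ell_2$-norm of the marginal error (see their inequality (6)) and takes $\gamma$ sufficiently small. From \eqref{eq:claim} they deduce that $\mathcal{O}(N^{3/2}\|C\|_\infty^2/\varepsilon^2)$ iterations, followed by rounding, give an $\varepsilon$-optimal plan \cite[Theorem~2]{ppdg}.

\textbf{Contribution}. Theorem~\ref{thm:count} gives \eqref{eq:claim} in that sense, with the same constant, for all $\gamma\le\|C\|_\infty$. It is stronger than \eqref{eq:claim}, because it bounds the total number of inaccurate iterates in an infinite run. Its self-contained proof takes under a page.

Neither qualification can be dropped. The bound \eqref{eq:claim} fails for unrestricted $\gamma$, and it fails for the $\ell_1$-norm. Since the stopping test and the rounding step in \cite{ppdg} use the $\ell_1$-norm, their deduction loses a factor $\sqrt N$. In fact, \emph{Theorem~2 of \cite{ppdg} is false as stated}. We give a counterexample, prove the sharp bound for that algorithm, and show that a change of weights in the regulariser gives a bound better than the claimed one. Table~\ref{table:rates} collects these results.

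\begin{table}[ht]
\caption{Worst-case numbers of iterations for $n=m$ and $\gamma,\varepsilon\le\|C\|_\infty=1$, up to constant factors. The last row relies on the same quoted convergence rates as \cite{ppdg}.}
\label{table:rates}
\centering
{\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|}
Method and goal & stated in \cite{ppdg} & this paper\\ \hline
Sinkhorn, $\ell_2$-error $\delta$ & $n^{3/2}/(\gamma\delta)$ & $n^{3/2}/(\gamma\delta)$, Thm~\ref{thm:count}\\
Sinkhorn, $\varepsilon$-optimal plan & $n^{3/2}/\varepsilon^2$ & $n^2/\varepsilon^2$ (sharp), Thms~\ref{thm:ot}, \ref{thm:lower}\\
Weighted Sinkhorn, $\varepsilon$-optimal plan & --- & $n/\varepsilon^2$, Thm~\ref{thm:weighted}\\
Accelerated methods, $\varepsilon$-optimal plan & $n/\varepsilon$ & $n/\varepsilon$, Thm~\ref{thm:acc}\\ \hline
\end{tabular}}
\end{table}

Section~\ref{sec:back} reviews earlier proofs. The new proof occupies Subsections~\ref{sec:common} and~\ref{sec:sinkhorn}. Subsections~\ref{sec:ot}, \ref{sec:weighted} and~\ref{sec:acc} treat the unregularised problem, the weighted algorithm and the accelerated methods, and Section~\ref{sec:discussion} concludes.

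\section{Background}\label{sec:back}

The Sinkhorn--Knopp algorithm became a standard tool for entropy-regularised OT through \cite{cuturi}. Its complexity for problem \eqref{eq:original} was bounded in \cite{awr}, whose rounding procedure we use, and improved in \cite{dgk}. Euclidean regularisation is valued for its sparse plans \cite{blondel}, and the corresponding alternating method appears in \cite{lorenz}. For the quadratic penalty taken relative to the product of the marginals, linear convergence is derived from a Polyak--\L{}ojasiewicz inequality in \cite{gnr}.

The only earlier argument for \eqref{eq:claim} that we know is that of \cite{ppdg}, which adapts \cite{dgk}. It bounds the oscillation of the dual iterates and of a dual optimum. It then compares both the optimality gap $\Delta_k$ and the gain of one step with the marginal error, and solves the resulting recurrence $\Delta_{k+1}\le\Delta_k-c\Delta_k^2$. Finally, it joins this estimate to a second one by optimising a switching level. Recent treatments of the entropic case keep the recurrence. Peyr\'e \cite{peyre} extends it to general Bregman projections. Wang \cite[Section~2.1]{wang} gives the simplest version known to us, in which a doubling trick of Ghosal and Nutz \cite{gn} replaces the switching. He also observes that the comparison point need not be optimal.

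From \cite{dgk,ppdg} we retain the idea of pairing an oscillation bound with H\"older's inequality. The use of strong convexity to bound the gain of a dual step is also standard. What changes is the rest of the argument: the optimality gap, its recurrence and the second phase are all replaced by one integral, of a kind familiar from weak-$\ell_1$ estimates. Dimension-dependent lower bounds for the classical matrix-scaling iteration were proved by He \cite{he}. We know of none for the Euclidean iteration.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Common reasoning}\label{sec:common}

Write $r(X)\equiv(X\mathbf{1}_m-a,\ X^\top\mathbf{1}_n-b)$ for the marginal error and $y=(\lambda,\mu)\in\mathbb{R}^n\times\mathbb{R}^m$ for the multipliers. The Lagrangian $\mathcal{L}(X,y)\equiv f(X)+\langle y,r(X)\rangle$ is $\gamma$-strongly convex in $X$. Its minimiser $X(y)$ over $X\ge0$ has entries
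\[
  x_{ij}(y)=[-c_{ij}-\lambda_i-\mu_j]_+/\gamma,\qquad [t]_+\equiv\max\{t,0\}.
\]
Hence the dual function $\varphi(y)\equiv\mathcal{L}(X(y),y)$ satisfies
\begin{equation}\label{eq:strong}
  \varphi(y)+\frac{\gamma}{2}\|X-X(y)\|_2^2\le\mathcal{L}(X,y)\qquad\text{for all }X\ge0.
\end{equation}

\subsection{The Sinkhorn--Knopp Algorithm}\label{sec:sinkhorn}

Algorithm~\ref{alg:sinkhorn} is the iteration of \cite[Algorithm~1]{ppdg}, listed without a stopping test. Each multiplier solves a scalar equation, whose solution is unique if the corresponding marginal is positive. For a zero marginal we take the smallest solution, as does the explicit formula in \cite{ppdg}. Thus $\lambda_i=-\min_j(c_{ij}+\mu_j)$ when $a_i=0$.

\begin{algorithm}[ht]
\caption{Euclidean Sinkhorn--Knopp}
\label{alg:sinkhorn}
\begin{algorithmic}[1]
\Require $a,b,C,\gamma$
\State $y_0=(\lambda,\mu)=(0,0)$
\For{$k=1,2,\dots$}
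  \State For odd $k$, change $\lambda$ so that $X(\lambda,\mu)\mathbf{1}_m=a$
  \State For even $k$, change $\mu$ so that $X(\lambda,\mu)^\top\mathbf{1}_n=b$
  \State $y_k=(\lambda,\mu)$, $X_k=X(y_k)$, $r_k=r(X_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:radius}
Let $\rho\equiv\|C\|_\infty+\gamma$. Then $|\langle y_l,r_k\rangle|\le\frac{\rho}{2}\|r_k\|_1$ for all $k,l\ge1$.
\end{lemma}
\begin{proof}
After an update of $\lambda$, we have $\max_j(-c_{ij}-\lambda_i-\mu_j)=\gamma\max_jx_{ij}\in[0,\gamma]$. Since $0\le c_{ij}\le\|C\|_\infty$, this gives
\begin{equation}\label{eq:range}
  0\le-\lambda_i-\min_j\mu_j\le\rho\qquad\text{for all }i.
\end{equation}
So the entries of $\lambda$ always lie in an interval of length $\rho$, and likewise those of $\mu$. Both blocks of $r_k$ sum to zero, because $X_k$ has total mass $1$. We may therefore centre both intervals at zero and apply H\"older's inequality.\qed
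\end{proof}

\begin{theorem}\label{thm:count}
For all $\gamma,\delta>0$, the iterates of Algorithm~\ref{alg:sinkhorn} satisfy
\[
  \#\{k\ge1:\|r_k\|_2>\delta\}\le\frac{4\rho\sqrt{nmN}}{\gamma\delta},\qquad
  \#\{k\ge1:\|r_k\|_1>\delta\}\le\frac{4\rho\,nm}{\gamma\delta}.
\]
\end{theorem}
\begin{proof}
Put $d_k\equiv\|X_{k+1}-X_k\|_2$ for $k\ge1$. The matrix $X_k$ has one correct marginal and $X_{k+1}$ has the other. So one block of $r_k$ vanishes, and the other consists of the row sums or the column sums of $X_k-X_{k+1}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
  \|r_k\|_2\le\sqrt N\,d_k,\qquad\|r_k\|_1\le\sqrt{nm}\,d_k.
\end{equation}

The vectors $y_j$ and $y_{j+1}$ differ only in the block where $r_{j+1}$ vanishes. Hence $\mathcal{L}(X_{j+1},y_j)=\varphi(y_{j+1})$, and \eqref{eq:strong} gives
\begin{equation}\label{eq:ascent}
  \frac{\gamma}{2}d_j^2\le\varphi(y_{j+1})-\varphi(y_j).
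\end{equation}
Sum this over $k\le j<l$, and use $\varphi(y_l)\le\mathcal{L}(X_k,y_l)$, Lemma~\ref{lem:radius} and \eqref{eq:cs}:
\[
  \frac{\gamma}{2}\sum_{j=k}^{l-1}d_j^2\le\mathcal{L}(X_k,y_l)-\mathcal{L}(X_k,y_k)=\langle y_l-y_k,r_k\rangle\le\rho\sqrt{nm}\,d_k.
\]
Letting $l\to\infty$, we obtain
\begin{equation}\label{eq:tail}
  \sum_{j\ge k}d_j^2\le Md_k,\qquad M\equiv\frac{2\rho\sqrt{nm}}{\gamma}.
\end{equation}

For $t>0$, apply \eqref{eq:tail} at the first $k$ with $d_k\le t$. This gives $\sum_{j:\,d_j\le t}d_j^2\le Mt$, which is also true if there is no such $k$. Since $\int_d^\infty2d^2t^{-3}\,\mathrm{d}t=1$ for every $d>0$, we have for all $\tau>0$
\begin{equation}\label{eq:count}
  \#\{j:d_j>\tau\}\le\int_\tau^\infty\frac{2}{t^3}\sum_{j:\,d_j\le t}d_j^2\;\mathrm{d}t\le\int_\tau^\infty\frac{2M}{t^2}\,\mathrm{d}t=\frac{2M}{\tau}.
\end{equation}
By \eqref{eq:cs}, the choices $\tau=\delta/\sqrt N$ and $\tau=\delta/\sqrt{nm}$ give the two claims.\qed
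\end{proof}

If $\gamma\le\|C\|_\infty$, then $\rho\le2\|C\|_\infty\le2R$. So $\|r_k\|_2\le\delta$ for some $k\le1+8N^{3/2}R/(\gamma\delta)$, and \eqref{eq:claim} is proved.

\begin{remark}
Theorem~\ref{thm:count} holds for all $\gamma$, but \eqref{eq:claim} needs a restriction. For $C=0$ and $a=b=(1,0)$ we have $R=0$, so \eqref{eq:claim} would force an exact solution after two iterations. By induction, however, the two multipliers updated at step $k$ differ by $\gamma(1-2^{-k})$, and the only non-zero row ($k$ odd) or column ($k$ even) of $X_k$ is $(1-2^{-k},2^{-k})$. Thus $r_k\ne0$ for every $k$.
\end{remark}

\subsection{Approximate OT by the Sinkhorn--Knopp Algorithm}\label{sec:ot}

Every feasible plan is $\|C\|_\infty$-optimal, so from now on we assume $0<\varepsilon\le\|C\|_\infty$.

The rounding $\widehat X$ of a matrix $X\ge0$ is defined as follows \cite[Algorithm~2]{awr}. Scale each row whose sum exceeds $a_i$ down to sum $a_i$. Then do the same for the columns and $b$, and call the result $Z$. The vectors $u=a-Z\mathbf{1}_m$ and $v=b-Z^\top\mathbf{1}_n$ are non-negative with the same sum $s=1-\|Z\|_1$. Set $\widehat X=Z+uv^\top/s$, or $\widehat X=Z$ if $s=0$. Then $\widehat X\in\mathcal{U}$. The next lemma is a one-sided form of \cite[Lemma~7]{awr}.

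\begin{lemma}\label{lem:round}
For every $X\ge0$, we have $\langle C,\widehat X\rangle\le\langle C,X\rangle+\|C\|_\infty\|r(X)\|_1$.
\end{lemma}
\begin{proof}
Row scaling leaves mass $1-\sum_i[a-X\mathbf{1}_m]_{+,i}$. Column scaling removes at most $\sum_j[X^\top\mathbf{1}_n-b]_{+,j}$ more. Hence $s\le\|r(X)\|_1$. Finally, $Z\le X$, and the added mass $s$ costs at most $s\|C\|_\infty$.\qed
\end{proof}

Algorithm~\ref{alg:ot} is \cite[Algorithm~2]{ppdg}, with the same parameters.

\begin{algorithm}[ht]
\caption{Sinkhorn--Knopp with rounding}
\label{alg:ot}
\begin{algorithmic}[1]
\Require $a,b,C,\varepsilon$
\State Run Algorithm~\ref{alg:sinkhorn} with $\gamma=\varepsilon/2$ until $\|r_k\|_1\le\varepsilon/(4\|C\|_\infty)$
\State Return $\widehat X_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ot}
Algorithm~\ref{alg:ot} returns an $\varepsilon$-optimal plan after at most $1+48\,nm\|C\|_\infty^2/\varepsilon^2$ iterations.
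\end{theorem}
\begin{proof}
Here $\rho\le\frac32\|C\|_\infty$, so the count follows from the second bound of Theorem~\ref{thm:count}. By \eqref{eq:strong} and $\|X^*\|_2\le1$,
\[
  \langle C,X_k\rangle+\langle y_k,r_k\rangle\le\varphi(y_k)\le\mathcal{L}(X^*,y_k)=f(X^*)\le\langle C,X^*\rangle+\frac{\gamma}{2}.
\]
Lemmas~\ref{lem:radius} and~\ref{lem:round} now give
\[
  \langle C,\widehat X_k-X^*\rangle\le\frac{\gamma}{2}+\Big(\frac{\rho}{2}+\|C\|_\infty\Big)\|r_k\|_1\le\frac{\varepsilon}{4}+\frac{7\varepsilon}{16}<\varepsilon,
\]
as required.\qed
\end{proof}

The factor $nm$ cannot be improved, whatever stopping test is used.

\begin{theorem}\label{thm:lower}
Let $n,m$ be multiples of $3$, let $0<\varepsilon\le1/16$, and let $\gamma=\varepsilon/2$. There are $a,b,C$ with $\|C\|_\infty=1$ such that, for all $1\le k\le nm/(72\varepsilon^2)$,
\[
  \|r_k\|_1=8\varepsilon\qquad\text{and}\qquad\langle C,\widehat X_k\rangle\ge\langle C,X^*\rangle+2\varepsilon.
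\]
\end{theorem}
\begin{proof}
Split the rows into three groups of size $p=n/3$ and the columns into three groups of size $q=m/3$. Let the cost between row group $s$ and column group $t$ be $(s-t)^2/4$. With $\sigma=(1,0,-1)$, spread mass $\alpha_s=\frac13+4\varepsilon\sigma_s$ evenly over row group $s$, and mass $\beta_t=\frac13$ evenly over column group $t$. All marginals are positive, so every update is unique.

Put $h=\gamma/(pq)$. Let $\pi=\alpha$ for odd $k$ and $\pi=\beta$ for even $k$. We claim that, in the stated range of $k$, the multipliers $y_k$ are constant on groups, with values
\begin{equation}\label{eq:orbit}
  \mu_s=4\varepsilon h\lfloor k/2\rfloor\sigma_s,\qquad\lambda_s=-\mu_s-h\pi_s.
\end{equation}
Indeed, $h\le\frac1{32}$ and $2\varepsilon hk=9\varepsilon^2k/(nm)\le\frac18$. So for $s\ne t$ these values satisfy
\[
  -\frac{(s-t)^2}{4}-\lambda_s-\mu_t\le|s-t|\Big(-\frac14+h+2\varepsilon hk\Big)<0.
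\]
The matrix $X(\lambda,\mu)$ is therefore block diagonal, with entries $\pi_s/(pq)$ in block $(s,s)$. It has row sums $a$ for odd $k$ and column sums $b$ for even $k$. Moreover, \eqref{eq:orbit} has $\mu=0$ at $k=1$, and it changes only $\lambda$ at odd steps and only $\mu$ at even steps. The claim follows from uniqueness of the updates. In particular, $\|r_k\|_1=\|\alpha-\beta\|_1=8\varepsilon$.

For either parity, the scalings in the rounding procedure leave masses $\frac13,\frac13,\frac13-4\varepsilon$ in the diagonal blocks. The missing mass $4\varepsilon$ is put in block $(1,3)$, so $\langle C,\widehat X_k\rangle=4\varepsilon$. On the other hand, spreading the masses
\[
  \begin{pmatrix}\frac13&4\varepsilon&0\\[2pt]0&\ \frac13-4\varepsilon\ &4\varepsilon\\[2pt]0&0&\frac13-4\varepsilon\end{pmatrix}
\]
evenly over the blocks gives a feasible plan of cost $2\varepsilon$.\qed
\end{proof}

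Taking $n=m\to\infty$ with any fixed $\varepsilon\le1/16$ disproves \cite[Theorem~2]{ppdg}, and also the $\ell_1$ reading of \eqref{eq:claim}. The same example shows that the $\ell_2$ bound has the right order. For $n=m$, the error $\|r_k\|_2$ equals $\eta=4\varepsilon\sqrt{6/n}$ for all $k\le n^2/(72\varepsilon^2)=\sqrt6\,n^{3/2}/(36\gamma\eta)$.

\subsection{The Weighted Sinkhorn--Knopp Algorithm}\label{sec:weighted}

The example is slow because splitting points into many light copies makes $\|X\|_2^2$ tiny, and the dual steps shrink with it. Weights counteract this. Delete the rows and columns with zero marginal, on which every feasible plan vanishes. Then replace $\|X\|_2^2$ in \eqref{eq:primal} by
\[
  \|X\|_w^2\equiv\sum_{i,j}\frac{x_{ij}^2}{w_{ij}},\qquad w_{ij}\equiv a_i+b_j.
\]
The only change to Algorithms~\ref{alg:sinkhorn} and~\ref{alg:ot} is that $x_{ij}(y)=w_{ij}[-c_{ij}-\lambda_i-\mu_j]_+/\gamma$. Each multiplier still solves a monotone piecewise linear equation. Sorting the breakpoints performs an iteration in $\mathcal{O}(nm\log N)$ operations.

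\begin{theorem}\label{thm:weighted}
With these weights, Algorithm~\ref{alg:ot} returns an $\varepsilon$-optimal plan after at most $1+48\,(n+m)\|C\|_\infty^2/\varepsilon^2$ iterations.
\end{theorem}
\begin{proof}
Inequality \eqref{eq:strong} holds in the norm $\|\cdot\|_w$. Every iterate and every feasible plan has a correct marginal, and so satisfies $x_{ij}\le w_{ij}$. After an update of $\lambda$ we therefore have $\max_j(-c_{ij}-\lambda_i-\mu_j)=\gamma\max_j(x_{ij}/w_{ij})\in[0,\gamma]$, and similarly for $\mu$. Thus Lemma~\ref{lem:radius} is unchanged.

Put $d_k=\|X_{k+1}-X_k\|_w$. Since $\sum_{i,j}w_{ij}=n+m$, the Cauchy--Schwarz inequality gives $\|r_k\|_1\le\|X_{k+1}-X_k\|_1\le\sqrt{n+m}\,d_k$. Hence \eqref{eq:ascent}--\eqref{eq:count} hold with $n+m$ in place of $nm$, and at most $4\rho(n+m)/(\gamma\delta)$ iterates have $\|r_k\|_1>\delta$. Finally, $\|X^*\|_w^2\le\sum_{i,j}x^*_{ij}=1$, so the proof of Theorem~\ref{thm:ot} applies.\qed
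\end{proof}

The total cost is $\mathcal{O}(N^3\log N\,\|C\|_\infty^2/\varepsilon^2)$ operations. This is below the $\mathcal{O}(N^{7/2}\|C\|_\infty^2/\varepsilon^2)$ announced in \cite{ppdg} for the unweighted method.

\subsection{Accelerated Methods}\label{sec:acc}

We return to the unweighted problem \eqref{eq:primal}. The remaining bounds of \cite{ppdg} (Theorems~4, 6 and~8) start from quoted convergence rates of the following form. Whenever $\varphi$ has a maximiser of $\ell_2$-norm at most $R_2$, the method produces matrices $X_k\ge0$ with
\begin{equation}\label{eq:acc}
  f(X_k)-\min_{\mathcal{U}}f\le\frac{\kappa(n+m)R_2^2}{\gamma k^2},\qquad
  \|r(X_k)\|_2\le\frac{\kappa(n+m)R_2}{\gamma k^2},
\end{equation}
where $\kappa$ is a constant. For Adaptive Primal-Dual Accelerated Gradient Descent, this is \cite[Theorem~3]{dgk} with $\kappa=16$, since the map $X\mapsto(X\mathbf{1}_m,X^\top\mathbf{1}_n)$ has squared operator norm at most $n+m$. For Accelerated Alternating Minimisation and, in expectation, for Coordinate Linear Variance Reduction, \cite{ppdg} quotes such rates from \cite{guminov} and \cite{song}. We do not reprove these rates. We only show that the bounds deduced from them remain valid.

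\begin{theorem}\label{thm:acc}
Let $\gamma=\varepsilon/3$ and suppose that a method satisfies \eqref{eq:acc}. Then $\widehat X_k$ is $\varepsilon$-optimal for all $k\ge4\sqrt\kappa\,(n+m)\|C\|_\infty/\varepsilon$. If \eqref{eq:acc} holds in expectation, so does the conclusion.
\end{theorem}
\begin{proof}
Problem \eqref{eq:primal} is a solvable convex quadratic programme, so $\varphi$ has a maximiser. Update its $\lambda$ and then its $\mu$. Inequality \eqref{eq:ascent} holds from any starting point, so the result is again a maximiser. Adding a constant to $\mu$ and subtracting it from $\lambda$ does not change $\varphi$, so we may assume $\min_i\lambda_i=0$. By \eqref{eq:range} and its analogue for columns, $\lambda_i\in[0,\rho]$ and $\mu_j\in[-\rho,0]$. We can thus take $R_2=\rho\sqrt{n+m}$.

Now use Lemma~\ref{lem:round}, the bound $\|r\|_1\le\sqrt{n+m}\,\|r\|_2$, and $\min_{\mathcal{U}}f\le\langle C,X^*\rangle+\gamma/2$. Since $\|C\|_\infty\le\rho\le\frac43\|C\|_\infty$, they give
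\[
  \langle C,\widehat X_k-X^*\rangle\le\frac{\gamma}{2}+\frac{2\kappa(n+m)^2\rho^2}{\gamma k^2}\le\frac{\varepsilon}{6}+\frac{2\varepsilon}{3}<\varepsilon.
\]
The estimate is linear in the two errors in \eqref{eq:acc}, so it passes to expectations.\qed
\end{proof}

The bounds in \cite{ppdg} are written as the minimum of $(n+m)\|C\|_\infty/\varepsilon$ and $(n+m)^{3/2}\|C\|_\infty^2/\varepsilon^2$. For $\varepsilon\le\|C\|_\infty$ the first term is the smaller, so Theorem~\ref{thm:acc} covers them.

\section{Discussion}\label{sec:discussion}

The analysis of the Euclidean Sinkhorn--Knopp algorithm reduces to inequality \eqref{eq:tail}: the length of one step controls the sum of the squared lengths of all later steps. The dimensions enter only through the Cauchy--Schwarz inequality \eqref{eq:cs}. This explains why the $\ell_2$- and $\ell_1$-errors need different powers of $n$, and why reducing the total weight from $nm$ to $n+m$ shortens the worst-case run. We have not carried out numerical experiments, and the practical effect of the weights remains to be measured.

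\begin{thebibliography}{99}

\bibitem{awr} Altschuler, J., Niles-Weed, J., Rigollet, P.: Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In: Advances in Neural Information Processing Systems 30 (2017)

\bibitem{blondel} Blondel, M., Seguy, V., Rolet, A.: Smooth and sparse optimal transport. In: AISTATS, pp. 880--889 (2018)

\bibitem{cuturi} Cuturi, M.: Sinkhorn distances: Lightspeed computation of optimal transport. In: Advances in Neural Information Processing Systems 26 (2013)

\bibitem{dgk} Dvurechensky, P., Gasnikov, A., Kroshnin, A.: Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. In: ICML, pp. 1367--1376 (2018)

\bibitem{gn} Ghosal, P., Nutz, M.: On the convergence rate of Sinkhorn's algorithm. Mathematics of Operations Research (2025)

\bibitem{gnr} Gonz\'alez-Sanz, A., Nutz, M., Riveros Valdevenito, A.: Polyak--\L{}ojasiewicz inequality for quadratically regularized optimal transport. arXiv:2605.27175 (2026)

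\bibitem{guminov} Guminov, S., Dvurechensky, P., Tupitsa, N., Gasnikov, A.: On a combination of alternating minimization and Nesterov's momentum. In: ICML, pp. 3886--3898 (2021)

\bibitem{he} He, K.: Phase transition of the Sinkhorn--Knopp algorithm. arXiv:2507.09711 (2025)

\bibitem{lorenz} Lorenz, D.A., Manns, P., Meyer, C.: Quadratically regularized optimal transport. Applied Mathematics \& Optimization 83, 1919--1949 (2021)

\bibitem{ppdg} Pasechnyuk, D.A., Persiianov, M., Dvurechensky, P., Gasnikov, A.: Algorithms for Euclidean-regularised optimal transport. arXiv:2307.00321 (2023)

\bibitem{peyre} Peyr\'e, G.: Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372 (2026)

\bibitem{song} Song, C., Lin, C.Y., Wright, S.J., Diakonikolas, J.: Coordinate linear variance reduction for generalized linear programming. In: Advances in Neural Information Processing Systems 35 (2022)

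\bibitem{wang} Wang, G.: Almost-sharp $O(k^{-1}\log k)$ convergence rate for the Sinkhorn algorithm in the asymptotically scalable case. arXiv:2604.26265 (2026)

\end{thebibliography}
\end{document}
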